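\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mS}{\mathbb{S}^{d-1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Span}{\operatorname{span}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A linear law of robustness for narrow two-layers neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Li and Nagaraj conjectured that a two-layers network with $k$ neurons and any Lipschitz activation needs Lipschitz constant at least $c\sqrt{n/k}$ to fit $n$ random labels in dimension $d$. For all $k\le cn/(d\log n)$ we prove the polynomially stronger bound $c\,\frac nk\sqrt{d/\log(2k)}$. The weights are unrestricted, and each neuron may have its own activation, chosen after seeing the data. The same bound holds for the root mean square gradient of any such network whose Lipschitz constant is polynomial in $n$. When $d$ and $k$ exceed a power of $\log n$, we give matching constructions with one fixed Lipschitz activation. They show that the law is optimal up to logarithms for the Lipschitz constant, and up to a universal constant for the root mean square gradient.
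\end{abstract}

\section{Introduction}
Let $\cF_k(\psi)$ be the set of networks $x\mapsto\sum_{\ell=1}^k a_\ell\psi(w_\ell\cdot x+b_\ell)$ on the unit sphere $\mS$. For every continuous $\psi$ it is contained in the set $\cR_k$ of functions
\begin{equation}\label{eq:ridge}
x\mapsto\sum_{\ell=1}^k g_\ell(w_\ell\cdot x)\,,
\end{equation}
with directions $w_\ell\in\mS$ and arbitrary continuous \emph{profiles} $g_\ell:[-1,1]\to\R$. We say that $f$ \emph{fits} a data set $(x_i,y_i)_{i\in[n]}$ if
\begin{equation}\label{eq:fit}
\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le\frac12\,,
\end{equation}
and that it \emph{interpolates} the data if the left side is zero.

Bubeck, Li and Nagaraj \cite[Conjecture 1]{BLN} predicted that, for any Lipschitz $\psi$, a network in $\cF_k(\psi)$ that interpolates generic data has Lipschitz constant at least $c\sqrt{n/k}$. For arbitrary activations they proved the bound $c\sqrt{d/k}$ on the global Lipschitz constant, and they asked whether data-dependent activations change the picture. Bubeck and Sellke \cite{BS} obtained the conjectured rate up to a logarithm for weights of polynomial size, as a case of a law for general parametrized classes; see \cite{WHZ,Pet} for other input distributions. Dohmatob \cite{Doh} proved lower bounds on the average gradient in the random features and neural tangent regimes.

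The closest work is that of Shmalo \cite{Shm}, who allows arbitrary weights. For piecewise linear $\psi$ he proves the conjecture up to a factor $\sqrt{\log(knd)}$. For general Lipschitz $\psi$, when $n\ge Ckd\log(nd)$ and $k+1\le c\min\{d,\log n\}$, he shows that interpolation forces a Lipschitz constant of at least
\[
\frac{c\sqrt d}{k+1}\left(\frac{n^2}{(k+1)d\log(nd)}\right)^{1/(k+1)}.
\]
From this he deduces the conjecture at widths one to three, in suitable ranges of $d$.

Our contribution is the law for arbitrary activations throughout the range $n\ge Ckd\log n$. It is linear in $n/k$, and it carries a factor $\sqrt d$:
\[
\Lip(f)\ge c\,\frac nk\sqrt{\frac{d}{\log(2k)}}\qquad\text{for every $f\in\cR_k$ that fits the data.}
\]
In this range the bound proves the conjecture and exceeds it by a factor of at least $cd$. Networks this narrow cannot interpolate with the ReLU activation, by the VC bounds of \cite{BHLM}. They can with other Lipschitz activations, fixed or learned, and our constructions show that the bound is then essentially attained. We make no new claim about wider networks.

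\paragraph{A corollary: a jump near $k=n/d$.} When $n\log n$ is a small multiple of an even power of $d$, \cite[Theorem 2]{BLN} fits the data with $O(n\log(n)/d)$ neurons and Lipschitz constant $O(\sqrt d)$. With $cn/(d\log n)$ neurons our bound is already $cd^{3/2}$. Thus dividing the width by $O(\log^2n)$ multiplies the best Lipschitz constant by at least a constant times $d$, however the activations are chosen.

\paragraph{Notation.} We assume $d\ge3$ and $n\ge 2$. The letters $c,C$ stand for positive universal constants that may vary between occurrences. We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors and for the operator norm of matrices. The product $z\cdot z'$ is extended bilinearly to $\bC^d$. The uniform probability measure on $\mS$ is $\sigma$, and $\|f\|_2$, $\|f\|_\infty$ and $\Lip(f)$ are all taken on $\mS$. With $\nabla$ the spherical gradient and $f_j$ the spherical harmonic component of degree $j$, we set
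\[
G(f)^2=\int\|\nabla f\|^2\,d\sigma=\sum_{j\ge1}j(j+d-2)\|f_j\|_2^2\,,
\]
so that $G(f)\le\Lip(f)$. Finally, $Z_j$ is the Gegenbauer polynomial for which $Z_j(w\cdot x)$ is a harmonic of degree $j$ with unit $L^2$ norm.

\paragraph{Generic data.} We use the spherical model of \cite{BLN}: the $x_i$ have law $\sigma$, the $y_i$ are uniform signs, and all are independent.

\section{A linear law of robustness}
Throughout the paper
\[
\tau=\min\left\{1,\sqrt{\frac{\log(2k)}{d}}\right\}.
\]

\begin{theorem}\label{thm:LB}
Let $H\ge n^2$ be an integer with $kd\log H\le cn$. For generic data, with probability at least $1-2e^{-cn}$, every $f\in\cR_k$ that fits the data and has $\Lip(f)\le H$ satisfies
\[
G(f)\ge\frac{cn}{k\tau}\,.
\]
In particular, if $kd\log n\le cn$, then with the same probability every $f\in\cR_k$ that fits the data satisfies
\[
\Lip(f)\ge c\,\frac nk\max\left\{1,\sqrt{\frac{d}{\log(2k)}}\right\}.
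\]
\end{theorem}

The second statement follows from the first with $H=n^2$, since $cn/(k\tau)\le n^2$. The next two results are converses. Both use the same $1$-Lipschitz activation $\psi_*$, which depends neither on $n,d,k$ nor on the data.

\begin{theorem}\label{thm:avg}
Let $d\ge C\log n$ and $C\le k\le n/d$. For generic data, with probability at least $0.9$, some $f\in\cF_k(\psi_*)$ fits the data and satisfies
\[
\Lip(f)\le n^4\,,\qquad G(f)\le C\,\frac nk\sqrt{\frac d{\log(2k)}}\,.
\]
\end{theorem}

\begin{theorem}\label{thm:exact}
Let $C\log n\le d\le n$ and $C\log^2n\le k\le n$. For generic data, with probability at least $1-C/n$, some $f\in\cF_k(\psi_*)$ interpolates the data and satisfies
\[
\Lip(f)\le C\,\frac{n\sqrt d}{k}\log^{3/2}n\,.
\]
\end{theorem}

In the common range of these results, the first bound of Theorem~\ref{thm:LB} with $H=n^4$ is therefore sharp up to a constant, including its factor $\sqrt{\log(2k)}$. The second is sharp up to $O(\log^2n)$.

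\paragraph{The constructions (Section \ref{sec:UB}).} For typical $x$, all $k$ projections $w_\ell\cdot x$ lie in an interval of length $O(\tau)$. A profile that oscillates at frequency $L$ has about $\tau L$ degrees of freedom on this interval, which suggests $n\approx k\tau L$. We realize this count with kernel methods. Theorem~\ref{thm:avg} uses a sum $\sum_iy_i\kappa(x,x_i)$, as does the tensor construction in \cite{BLN}. Theorem~\ref{thm:exact} uses random Fourier features \cite{RR}. Storing countably many profiles in one activation is an idea of Maiorov and Pinkus \cite{MP}.

\paragraph{The lower bound (Section \ref{sec:LB}).} Only the sum \eqref{eq:ridge} is assumed to be smooth. Its terms can be enormous and cancel, so we cannot approximate them one at a time. Following Maiorov \cite{Mai}, we pass to polynomial profiles and handle the directions by counting sign patterns. However, polynomials of degree $L$ have about $L$ coefficients, and counting them loses the factor $\tau$. The main new step, Lemma~\ref{lem:dim}, recovers this factor for every set of directions. It rests on a growth estimate for sums of ridge functions at random complex points, proved by matrix concentration in Appendix~\ref{app:tensor}. We convert it into a statement about data through the effective dimension of kernel ridge regression (see, e.g., \cite{Zha}).

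\paragraph{Further open problems.} We do not know the exact logarithmic factor for the Lipschitz constant, nor whether the assumption $\Lip(f)\le H$ can be dropped from the bound on $G(f)$. It would also be interesting to describe the jump when $k$ is within a logarithmic factor of $n/d$.

\section{Smooth interpolation}\label{sec:UB}
We first define $\psi_*$, and then prove Theorems~\ref{thm:avg} and~\ref{thm:exact}. The matrix inequalities that we use are stated in Appendix~\ref{app:quoted}.

\subsection{One activation for all profiles}
Call a function on $[-B,B]$, with $B$ a positive integer, \emph{simple} if its graph is a polygonal line with finitely many vertices, all with rational coordinates. There are countably many simple functions. Multiply each by a positive number so that it becomes $1$-Lipschitz and bounded by $1$. Translate their domains to successive intervals of $[0,\infty)$ separated by gaps of length $2$, interpolate linearly on the gaps, and extend by a constant to the left. The result is a $1$-Lipschitz function $\psi_*$, and every simple function has the form $a\psi_*(t+b)$ on its domain.

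\subsection{The optimal average gradient}
\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Let $\mu$ be the law of one coordinate under $\sigma$. Its density is proportional to $(1-t^2)^{(d-3)/2}$, and is at least $c\sqrt d\,k^{-1/4}$ on $[0,t_0]$, where $t_0=\frac12\sqrt{\log(k)/d}\le\frac14$. Put $N=\lceil 1000\,n/k\rceil\ge d+1$ and cut $[0,t_0]$ into $2N$ intervals of length $\eta=t_0/(2N)$. The density varies by a bounded factor on each of them.

On each interval take the symmetric tent function with unit norm in $L^2(\mu)$. Its square is at most $CNk^{1/4}$. The supports do not overlap, so every $g$ in the span of the tents has $\|g'\|_{L^2(\mu)}\le C\eta^{-1}\|g\|_{L^2(\mu)}$. Since $2N-(d+1)\ge N$, this span contains orthonormal functions $e_1,\dots,e_N$ that are orthogonal to all polynomials of degree at most $d$. Draw $w_1,\dots,w_k$ independently from $\sigma$ and set
\[
\Pi(t,t')=\frac1N\sum_{s=1}^Ne_s(t)e_s(t')\,,\quad \kappa(x,x')=\frac1k\sum_{\ell=1}^k\Pi(w_\ell\cdot x,w_\ell\cdot x')\,,\quad f=\sum_{i=1}^ny_i\kappa(\cdot,x_i)\,.
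\]
Comparison with the full basis of tents gives $\Pi(t,t)\le Ck^{1/4}$. Hence $\kappa(x,x)$ has mean $1$ and variance at most $Ck^{-3/4}$.

Let $\bar\kappa$ be the mean of $\kappa$ over the directions. Let $\nu_j\ge\binom{j+d-2}{d-2}\ge(1+j/d)^{d-2}$ be the dimension of the space of harmonics of degree $j$. The Funk--Hecke formula gives
\[
\bar\kappa(x,x')=\sum_{j>d}\alpha_j\nu_j^{-1/2}Z_j(x\cdot x')\,,\qquad\alpha_j=\frac1N\sum_s\langle e_s,Z_j\rangle_{L^2(\mu)}^2\le1\,.
\]
Therefore
\[
\|\bar\kappa(\cdot,x')\|_2^2+G(\bar\kappa(\cdot,x'))^2\le\sum_{j>d}\frac{2j^2}{\nu_j}\le Cd^32^{-d}\le n^{-2}\,.
\]
Given $x,x'$, the kernel $\kappa$ is an average of $k$ independent terms. So for independent uniform $x,x'$,
\[
\E\,\kappa(x,x')^2\le\frac1{kN}+n^{-2}\,,\qquad\E\|\nabla_x\kappa(x,x')\|^2\le\frac C{\eta^2kN}+n^{-2}\,.
\]
Averaging over the labels removes all cross terms, and we get
\[
\E(f(x_i)-y_i)^2\le Ck^{-3/4}+\frac n{kN}+\frac1n\le\frac1{100}\,,\qquad\E\,G(f)^2\le\frac C{\eta^2}\,.
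\]
By Markov's inequality, with probability at least $0.9$ the left side of \eqref{eq:fit} is at most $1/4$ and $G(f)\le C/\eta$. This is the required bound on $G(f)$.

The coefficients of $\Pi(\cdot,t')$ in the basis of tents are at most $\sqrt{\Pi(t',t')/N}$ in absolute value. Its slopes are thus at most $Ck^{1/4}/\eta$, and the Lipschitz constants of the $k$ profiles sum to at most $Cnk^{1/4}/\eta\le n^4/2$. The profiles are piecewise linear. Moving their vertices to nearby rational points makes them simple and preserves all the conclusions.
\end{proof}

\subsection{Exact interpolation with a small Lipschitz constant}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
In this proof $w_1,\dots,w_k$ are independent standard Gaussian vectors, forming the rows of a matrix $W$. With probability at least $1-1/n$ we have $\|W\|^2\le C(k+d)$ and $\|x_i-x_j\|\ge1$ for all $i\ne j$. Let $N=\lceil C_1(n/k)\log n\rceil\le n$, with $C_1$ a large constant, and define the unit vectors
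\[
\phi(t)=N^{-1/2}(\cos st,\sin st)_{N<s\le2N}\in\R^{2N}\,,\qquad\Phi(x)=k^{-1/2}(\phi(w_\ell\cdot x))_{\ell\in[k]}\,.
\]
Let $A$ have rows $\Phi(x_i)$. Then $AA^\top=\frac1k\sum_\ell K_\ell$, where $K_\ell$ is the Gram matrix of the vectors $\phi(w_\ell\cdot x_i)$, $i\in[n]$.

\emph{The matrix $AA^\top$ is bounded below.} Fix $w_\ell$ with $\|w_\ell\|\ge\sqrt d/2$, which holds except with probability $e^{-cd}$. Then $w_\ell\cdot x_i$ has a unimodal density bounded by $C$, so its reduction modulo $2\pi$ also has density at most $C$. It follows that the second moment matrix of $\phi(w_\ell\cdot x_i)$ has norm at most $C/N$. By \eqref{eq:chernoff},
\[
\P(\|K_\ell\|>R)\le n^{-3}\,,\qquad R=C(n/N+\log n)\,.
\]
So with probability at least $1-C/n$ the points $x_i$ are separated as above and satisfy $\P_{w_\ell}(\|K_\ell\|>R)\le1/(10n)$. Fix such points. The matrix $\E K_\ell$ has unit diagonal and off-diagonal entries in $[0,e^{-N^2/2}]$. As $\|K_\ell\|\le n$, we obtain $\E[K_\ell\mathbf 1_{\|K_\ell\|\le R}]\succeq0.8\,I$. Our choice of $N$ and the assumption $k\ge C\log^2n$ give $k/R\ge20\log n$. Applying \eqref{eq:chernoff} to the truncated matrices, we find that $AA^\top\succeq0.4\,I$ with probability at least $1-1/n$.

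Fix the $x_i$ and $W$ with all these properties. The function
\[
f_0(x)=y^\top(AA^\top)^{-1}A\,\Phi(x)=\sum_\ell g_\ell(w_\ell\cdot x)
\]
interpolates the data, and $\|(AA^\top)^{-1}A\|\le2$.

\emph{Simple profiles.} Take an integer $B>\max_\ell\|w_\ell\|$. For each $\ell$ the numbers $t_{\ell i}=w_\ell\cdot x_i$ are almost surely distinct. Surround them by disjoint closed intervals $T_{\ell i}$ with rational endpoints. If these intervals are short enough, there are simple functions $\tilde g_\ell$ on $[-B,B]$ such that:
\begin{itemize}
\item $\tilde g_\ell$ is constant on each $T_{\ell i}$, and $\sum_\ell\tilde g_\ell(t_{\ell i})=y_i$ for all $i$;
\item $|\tilde g_\ell'-g_\ell'|\le1/(kB)$ almost everywhere outside $\bigcup_iT_{\ell i}$.
\end{itemize}
To see this, choose rational constants close to $g_\ell(t_{\ell i})$ with the required sums. On each remaining interval, add to $g_\ell$ an affine function that matches these constants at the endpoints. Its slope can be made arbitrarily small. Then take a fine rational polygonal approximation. There are finitely many label vectors, so we may choose the $T_{\ell i}$ independently of $y$. The network $f(x)=\sum_\ell\tilde g_\ell(w_\ell\cdot x)$ lies in $\cF_k(\psi_*)$ and interpolates the data.

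\emph{The Lipschitz constant.} Let $\Lambda(x)=\{\ell:w_\ell\cdot x\notin\bigcup_iT_{\ell i}\}$. At almost every $x$ in the unit ball, the derivative of $f$ in a unit direction $v$ is within $1$ of $Y(\Lambda(x),x,v)$, where
\[
Y(\Lambda,x,v)=\sum_{\ell\in\Lambda}g_\ell'(w_\ell\cdot x)\,w_\ell\cdot v\,.
\]
We may project $x$ and $v$ onto the row space of $W$, of dimension $r=\min\{k,d\}$. The set $\Lambda(x)$ is constant on the open cells cut out by $2nk$ hyperplanes in this space, so it takes at most $(2nk+1)^r$ values on them. For fixed $(\Lambda,x,v)$ we have $Y=y\cdot b$, where $b$ does not depend on $y$ and, because $\|\phi'\|\le2N$,
\[
\|b\|^2\le16N^2\|W\|^2/k\le CN^2d/r\,.
\]
Also $Y$ is $n^C$-Lipschitz in $(x,v)$. Hoeffding's inequality, with a union bound over the sets $\Lambda$ and a net of $n^{Cr}$ pairs $(x,v)$, gives $\sup|Y|\le CN\sqrt{d\log n}$ with probability at least $1-1/n$. This bounds the Lipschitz constant of $f$ on the whole unit ball as claimed.
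\end{proof}

\section{Proof of the linear law}\label{sec:LB}
Section~\ref{sec:fixed} treats fixed directions and involves no data. Section~\ref{sec:reduction} reduces Theorem~\ref{thm:LB} to a bound on a quadratic form in the labels. Section~\ref{sec:trace} estimates the trace of this form, and Section~\ref{sec:uniform} makes the estimate uniform over the directions.

\subsection{Degrees of freedom for fixed directions}\label{sec:fixed}
For $W=(w_1,\dots,w_k)\in(\mS)^k$ and $a\in\mS$, define real spaces of functions on $\mS$ by
\begin{align*}
E_D(W)&=\Span\{(w_\ell\cdot x)^j:\ell\in[k],\ 0\le j\le D\}\,,\\
E_D(W,a,J)&=\Span\{(w_\ell\cdot(x-a))^j:\ell\in[k],\ J\le j\le D\}\,.
\end{align*}
The second has codimension at most $kJ$ in the first. For a finite-dimensional space $E$ of continuous functions, let $K(E,x)=\sup\{f(x)^2:f\in E,\ \|f\|_2\le1\}$. This is the sum of the squares of an orthonormal basis of $E$. In particular it is additive over orthogonal sums, and its integral is $\dim E$.

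\begin{lemma}\label{lem:dim}
Let $\delta\in(0,1)$, let $H\ge2$ and $1\le D\le2H^3$ be integers, and put
\[
J=\left\lceil C\left(\frac{d+\tau D}{\delta}+d\log H\right)\right\rceil.
\]
For every $W$ there are $a\in\mS$ and $\Omega\subset\mS$ with $\sigma(\Omega)\ge1-\delta$ such that
\[
\sup_{x\in\Omega}K(E_D(W,a,J),x)\le H^{-10}\,,\qquad\int_\Omega K(E_D(W),x)\,d\sigma(x)\le kJ+1\,.
\]
\end{lemma}

\begin{proof}
The second inequality follows from the first by splitting $E_D(W)$ into $E_D(W,a,J)$ and its orthogonal complement. We prove the first in three steps.

\emph{Growth at an arbitrary complex point.} Let $\cQ=\{z\in\bC^d:z\cdot z=1\}$. For real orthonormal $a,b$ put $\gamma_{a,b}(\theta)=a\cos\theta+b\sin\theta$, which lies in $\cQ$ for all $\theta\in\bC$. Every $z\in\cQ$ has the form $\gamma_{a,b}(is)=a\cosh s+ib\sinh s$ with $s\ge0$. If $f\in E_D(W)$, then $f\circ\gamma_{a,b}$ is a trigonometric polynomial of degree at most $D$. So the polynomial extension of $f$ to $\cQ$ is unique, and the maximum principle gives
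\begin{equation}\label{eq:growth}
|f(z)|\le e^{Ds}\|f\|_\infty\le e^{D\|\Im z\|}\|f\|_\infty\,.
\end{equation}
Define
\[
B(z)=\sup\{\log|f(z)|:f\in E_D(W),\ \|f\|_\infty\le1\}\,.
\]
This function is continuous, and it is nonnegative because $1\in E_D(W)$.

\emph{Growth at a typical complex point.} The orthogonal group acts transitively on $\cQ_1=\{z\in\cQ:\|\Im z\|=1\}$. Let $\lambda$ be the unique invariant probability measure on $\cQ_1$. We claim that
\begin{equation}\label{eq:typical}
\int B\,d\lambda\le C(d+\tau D)\,.
\end{equation}
Put $m=\lfloor(d-1)/2\rfloor\ge d/4$. For a real orthonormal family $u,e_1,e_1',\dots,e_m,e_m'$ define
\[
\iota(z)=u+\sum_{\alpha=1}^mz_\alpha(e_\alpha+ie_\alpha')\,,\qquad z\in\bC^m\,.
\]
Then $\iota(z)\in\cQ$ and $\|\Im\iota(z)\|=\|z\|$. Let $f\in E_D(W)$ with $\|f\|_\infty\le1$. Since $\iota$ is affine, $f\circ\iota$ is a sum of $k$ polynomial ridge functions on $\bC^m$, whose directions do not depend on $f$. By \eqref{eq:growth}, $|f(\iota(z))|\le e^{D\|z\|}$. Lemma~\ref{lem:tensor} in Appendix~\ref{app:tensor} now gives $\E B(\iota(\zeta))\le C(d+\tau D)$ for $\zeta$ uniform on the unit sphere of $\bC^m$. If the orthonormal family is uniformly random too, then $\iota(\zeta)$ has law $\lambda$. This proves \eqref{eq:typical}.

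\emph{Return to the real sphere.} Let $\sinh s_0=1$. The map $\chi(\theta)=\tanh(\pi\theta/(4s_0))$ sends the strip $|\Im\theta|<s_0$ conformally onto the unit disc. It satisfies $\chi(0)=0$, $|\chi|=1$ on the two boundary lines, and $|\chi|\le e^{-c}$ on $[0,\pi]$. Let $\omega_\theta$ be the harmonic measure of the strip at $\theta$. Given $a$, each $x\in\mS\setminus\{\pm a\}$ is uniquely of the form $\gamma_{a,b}(\theta)$ with $\theta\in(0,\pi)$. Set
\[
U_a(x)=\int B(\gamma_{a,b}(\theta'))\,d\omega_\theta(\theta')\ge0\,.
\]
If $f\in E_D(W,a,J)$, then $f\circ\gamma_{a,b}$ vanishes to order at least $J$ at $0$. Hence $(f\circ\gamma_{a,b})/\chi^J$ is bounded and holomorphic on the closed strip. The logarithm of its modulus is subharmonic, so
\begin{equation}\label{eq:small}
|f(x)|\le\exp(U_a(x)-cJ)\,\|f\|_\infty\,.
\end{equation}

When $a$ and $x$ are independent and uniform, $(a,b)$ is a uniform orthonormal pair independent of $\theta$. For each $\theta'$ on the boundary of the strip, $\gamma_{a,b}(\theta')$ then has law $\lambda$. Thus $\E U_a(x)=\int B\,d\lambda$, and by \eqref{eq:typical} some $a$ has $\int U_a\,d\sigma\le C(d+\tau D)$. By Markov's inequality, the set $\Omega=\{U_a\le C(d+\tau D)/\delta\}$ has measure at least $1-\delta$.

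Finally, let $E$ be the space of all polynomials of degree at most $D$ on $\mS$. By rotation invariance $K(E,x)=\dim E\le(D+1)^d$, so $\|f\|_\infty\le(D+1)^{d/2}\|f\|_2$. With our choice of $J$, \eqref{eq:small} gives $|f(x)|\le H^{-5}\|f\|_2$ on $\Omega$.
\end{proof}

\subsection{Reduction to a quadratic form}\label{sec:reduction}
Assume $kd\log H\le c_1n$, and put
\[
L=\frac{c_0n}{k\tau}\,,\qquad D=H^3\,.
\]
Here $c_0$ is a small constant, and $c_1$ is small in terms of $c_0$. In particular $n$ is large, $k,d\le n$, and $1\le L\le H$. We must exclude the existence of $f\in\cR_k$ that fits the data with $\Lip(f)\le H$ and $G(f)\le L$.

Suppose such an $f$ exists, with directions $W$. Let $p(x)=\E f(x')$, where $x'$ has density proportional to $(1+x\cdot x')^D$ with respect to $\sigma$. By the Funk--Hecke formula, this operation multiplies each harmonic component by a number in $[-1,1]$, which is zero above degree $D$. It maps a ridge function to a ridge function with the same direction. Hence $p\in E_D(W)$ and $G(p)\le L$.

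The variable $\|x-x'\|^2/4$ has the Beta law with parameters $\frac{d-1}2$ and $\frac{d-1}2+D$. Therefore $\|p-f\|_\infty\le H\sqrt{2d/D}\le0.01$, and $\sum_i(p(x_i)-y_i)^2\le0.6n$. Moreover $|f(x_i)|\le2$ for some $i$, so $|\int p\,d\sigma|\le\|f\|_\infty\le3H$.

On polynomials restricted to $\mS$, define the Hilbert norm
\[
\|q\|_*^2=\frac n{20L^2}\left(\frac{(\int q\,d\sigma)^2}{9H^2}+G(q)^2\right).
\]
Then $\|p\|_*^2\le0.1n$, and $\|q\|_2^2\le H^4\|q\|_*^2$ for all $q$. Let the columns of $\Phi_W$ be the values at $x_1,\dots,x_n$ of a $\|\cdot\|_*$-orthonormal basis of $E_D(W)$, and let
\[
M_W=I-(I+\Phi_W\Phi_W^\top)^{-1}\,.
\]
This matrix does not depend on the labels, and $0\preceq M_W\preceq I$. Minimizing a quadratic function gives
\[
\min_{q\in E_D(W)}\ \sum_{i=1}^n(q(x_i)-y_i)^2+\|q\|_*^2=y^\top(I+\Phi_W\Phi_W^\top)^{-1}y=n-y^\top M_Wy\,.
\]
Taking $q=p$ shows that $y^\top M_Wy\ge0.3n$. So Theorem~\ref{thm:LB} will follow from
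\begin{equation}\label{eq:goal}
\P\left(\sup_Wy^\top M_Wy\ge0.3n\right)\le2e^{-cn}\,.
\end{equation}

\subsection{The trace of the quadratic form}\label{sec:trace}
Put $D_s=2^s\lceil L\rceil$ and $\delta_s=2^{-s/2}/1000$, for $s$ from $0$ up to the first index with $D_s\ge D$. Let $J_s$ be the integer that Lemma~\ref{lem:dim} assigns to $(\delta_s,H,D_s)$. It does not depend on $W$, and
\begin{equation}\label{eq:Js}
kJ_s\le C2^{3s/2}k(\tau L+d\log H)\le C2^{3s/2}(c_0+c_1)n\,.
\end{equation}
In particular we may assume $kJ_0\le0.001n$.

The spaces $V_j(W)=\Span\{Z_j(w_\ell\cdot x):\ell\in[k]\}$, $0\le j\le D$, sum to $E_D(W)$. They are orthogonal for both $\|\cdot\|_2$ and $\|\cdot\|_*$. For $a\in\mS$ define
\[
\cE(W,a)=E_{D_0}(W,a,J_0)\oplus\bigoplus_{D_0<j\le D}V_j(W)\,,
\]
a subspace of $E_D(W)$ of codimension at most $kJ_0$. Set
\[
r_{W,a}(x)=\sup\{q(x)^2:q\in\cE(W,a),\ \|q\|_*\le1\}\,,\qquad h_{W,a}=\frac{r_{W,a}}{1+r_{W,a}}\,.
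\]

\begin{lemma}\label{lem:trace}
For all $W$ and $a$ one has $\Tr M_W\le kJ_0+\sum_ih_{W,a}(x_i)$. For every $W$ there is $a$ such that $\int h_{W,a}\,d\sigma\le0.005$.
\end{lemma}

\begin{proof}
Choose the orthonormal basis of $E_D(W)$ so that it extends one of $\cE(W,a)$. This gives $\Phi_W\Phi_W^\top=A+A'$, where both matrices are positive semidefinite, $A_{ii}=r_{W,a}(x_i)$, and $A'$ has rank at most $kJ_0$. The difference $(I+A)^{-1}-(I+A+A')^{-1}$ has rank at most $kJ_0$ and norm at most $1$. Also $((I+A)^{-1})_{ii}\ge1/(1+A_{ii})$ by Jensen's inequality. The first claim follows.

For the second, take $a_s$ and $\Omega_s$ from Lemma~\ref{lem:dim}, and put $a=a_0$ and $\Omega=\bigcap_s\Omega_s$. Then $\sigma(\Omega^c)\le\sum_s\delta_s\le0.004$. If $q$ has harmonic components only in degrees above $D_{s-1}$, then
\[
\|q\|_2^2\le\frac{20L^2}{nD_{s-1}^2}\|q\|_*^2\le\frac{80}{4^sn}\|q\|_*^2\,.
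\]
Grouping the $V_j(W)$ into the blocks $D_{s-1}<j\le D_s$, we obtain
\[
r_{W,a}(x)\le H^4K(E_{D_0}(W,a,J_0),x)+\sum_{s\ge1}\frac{80}{4^sn}K(E_{D_s}(W),x)\,.
\]
Lemma~\ref{lem:dim} and \eqref{eq:Js} give $\int_\Omega r_{W,a}\,d\sigma\le H^{-6}+C(c_0+c_1)\le0.001$. Since $h_{W,a}\le\min\{1,r_{W,a}\}$, the claim follows.
\end{proof}

\subsection{Uniformity over the directions}\label{sec:uniform}
The profiles have now been eliminated: $M_W$ and $h_{W,a}$ depend on only $O(kd)$ parameters.

\begin{lemma}\label{lem:cover}
Fix $x_1,\dots,x_n$. Each of the sets $\{M_W\}_W$ and $\{(h_{W,a}(x_i))_{i\in[n]}\}_{W,a}$ is a union of at most $H^{Ckd}$ subsets of entrywise diameter at most $n^{-2}$.
\end{lemma}

\begin{proof}
Let $\phi$ be the vector listing the functions $(w_\ell\cdot(x-a))^j$ and $Z_j(w_\ell\cdot x)$ that span $\cE(W,a)$, and let $\Gamma$ be their Gram matrix for $\|\cdot\|_*$. Write $\phi=Te$, where $e$ lists an orthonormal basis. Then $T$ has full column rank and $\Gamma=TT^\top$, so $\phi(x)^\top(\Gamma+tI)^{-1}\phi(x)\to\|e(x)\|^2=r_{W,a}(x)$ as $t\downarrow0$. The matrix inversion lemma yields
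\[
h_{W,a}(x)=\lim_{t\downarrow0}\phi(x)^\top\big(\Gamma+tI+\phi(x)\phi(x)^\top\big)^{-1}\phi(x)\,.
\]
In the same way $M_W=\lim_{t\downarrow0}\Psi(\Gamma'+tI+\Psi^\top\Psi)^{-1}\Psi^\top$, where $\Psi$ and $\Gamma'$ are the evaluation matrix and the Gram matrix of the functions $(w_\ell\cdot x)^j$, $j\le D$.

The inverted matrices have size at most $k(D+1)$, and their entries are polynomials of degree at most $4D$ in $(W,a,t)$. There are at most $3kd$ variables. By Cramer's rule, each entry before the limit is a ratio of polynomials of degree at most $H^8$. For $t>0$ it lies in $[-1,1]$ and its denominator is positive.

Comparing every entry with every multiple of $n^{-2}$ in $[-1,1]$ amounts to finding the signs of at most $3n^4$ polynomials. By Warren's bound (Appendix~\ref{app:quoted}) there are at most $H^{Ckd}$ outcomes. The values with a given outcome form a set of entrywise diameter at most $n^{-2}$, and the closures of these sets contain all the limits.
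\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
We prove \eqref{eq:goal}. The functions $h_{W,a}$ take values in $[0,1]$. Symmetrization, the maximal inequality for finitely many Rademacher sums, and Lemma~\ref{lem:cover} give
\[
\E\sup_{W,a}\left(\sum_{i=1}^nh_{W,a}(x_i)-n\int h_{W,a}\,d\sigma\right)\le C\sqrt{nkd\log H}\le0.001n\,.
\]
By the bounded differences inequality, the supremum is at most $0.002n$ with probability at least $1-e^{-cn}$. Fix $x_1,\dots,x_n$ in this event. Lemma~\ref{lem:trace} then gives $\Tr M_W\le n/100$ for all $W$ simultaneously.

Let $M$ be one of these matrices and let $\xi$ be a standard Gaussian vector in $\R^n$. Since $0\preceq M\preceq I$ and $\cosh t\le e^{t^2/2}$,
\[
\E_y\,e^{y^\top My/4}=\E_\xi\E_y\,e^{\xi^\top M^{1/2}y/\sqrt2}\le\E_\xi\,e^{\xi^\top M\xi/4}=\det(I-M/2)^{-1/2}\le e^{\Tr M/2}\,.
\]
Thus $\P_y(y^\top My\ge n/5)\le e^{n/200-n/20}$. Pick one matrix from each subset in Lemma~\ref{lem:cover}. There are at most $e^{Cc_1n}$ of them, and within a subset $y^\top My$ varies by at most $1$. A union bound shows that $\sup_Wy^\top M_Wy\le n/5+1<0.3n$ with probability at least $1-e^{-cn}$ over the labels. This gives \eqref{eq:goal}.
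\end{proof}

\appendix
\section{A result on low-rank tensors}\label{app:tensor}
A single ridge function on $\bC^m$ grows about $\sqrt m$ times more slowly in a random direction than in its own. The next lemma extends this to sums of $k$ ridge functions, with no assumption on the individual terms. We write a low-rank tensor as a product of small matrices, as in the tensor-train format \cite{Ose}, and apply matrix concentration to each factor.

\begin{lemma}\label{lem:tensor}
Fix $v_1,\dots,v_k\in\bC^m$ and $D>0$. Let $\mathcal P$ be the set of functions $p(z)=\sum_\ell g_\ell(v_\ell\cdot z)$, with $g_\ell$ complex polynomials, such that $|p(z)|\le e^{D\|z\|}$ on $\bC^m$. If $\zeta$ is uniform on the unit sphere of $\bC^m$, then
\[
\E\sup_{p\in\mathcal P}\log|p(\zeta)|\le C(m+\rho D)\,,\qquad\rho=\min\left\{1,\sqrt{\log(2k)/m}\right\}.
\]
\end{lemma}

\begin{proof}
Let $U_0=\bC$ and $U_j=\Span\{v_\ell^{\otimes j}:\ell\in[k]\}$. These are spaces of symmetric tensors of dimension at most $k$. For $\alpha\in[m]$, let $A_{j,\alpha}:U_j\to U_{j-1}$ be the map that fixes the first index of a tensor to be $\alpha$. Then $\sum_\alpha A_{j,\alpha}^*A_{j,\alpha}=I$.

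For $T\in U_{j-1}$, the tensor $A_{j,\alpha}^*T$ is the projection of $e_\alpha\otimes T$ onto $U_j$. Its norm is at most that of the symmetrization of $e_\alpha\otimes T$, so
\[
\|A_{j,\alpha}^*T\|^2\le\frac1j\|T\|^2+\frac{j-1}j\|T[\alpha,\cdot,\dots,\cdot]\|^2\,.
\]
Summing over $\alpha$ gives $\sum_\alpha A_{j,\alpha}A_{j,\alpha}^*\preceq\beta_jI$, where $\beta_j=(m+j-1)/j\ge1$.

Put $A_j(z)=\sum_\alpha z_\alpha A_{j,\alpha}$ and $\rho_j=\|A_j(\zeta)\|/\sqrt{\beta_j}$. By Cauchy--Schwarz, $\rho_j\le1$. Let $\xi\in\bC^m$ have independent standard Gaussian real and imaginary parts. Integrating \eqref{eq:series} gives $\E\|A_j(\xi)\|^2\le C\beta_j\log(2k)$. The norm and the direction of $\xi$ are independent, so the left side equals $2m\,\E\|A_j(\zeta)\|^2$. Hence
\begin{equation}\label{eq:rho}
\E\rho_j^2\le C\rho^2\qquad\text{for all }j\ge1\,.
\end{equation}

Now let $p\in\mathcal P$, and let $p_j$ be its homogeneous part of degree $j\ge1$. The coefficient tensor $T_j$ of $p_j$ lies in $U_j$, and
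\[
p_j(z)=A_1(z)A_2(z)\cdots A_j(z)\,T_j\,.
\]
Cauchy's estimate at radius $j/D$ gives $|p_j|\le(eD/j)^j\le(eD)^j/j!$ on the unit sphere. The mean of $|p_j|^2$ over that sphere is $\|T_j\|^2/b_j$, where
\[
b_j=\binom{m+j-1}{j}=\beta_1\cdots\beta_j\le2^{m+j}
\]
is the dimension of the space of symmetric tensors of order $j$. Thus $\|T_j\|\le\sqrt{b_j}\,(eD)^j/j!$, and
\[
|p_j(\zeta)|\le b_j\prod_{i=1}^j\frac{eD\rho_i}{i}\le2^{m-j}\prod_{i=1}^j\frac{4eD\rho_i}{i}\,.
\]
Together with $|p(0)|\le1$, this yields
\[
\sup_{p\in\mathcal P}|p(\zeta)|\le2^{m+1}\prod_{i\ge1}\left(1+\frac{(4eD\rho_i)^2}{i^2}\right)^{1/2}.
\]
Take logarithms, and apply Jensen's inequality and \eqref{eq:rho} to each term. The lemma follows because $\sum_{i\ge1}\log(1+t^2/i^2)\le\int_0^\infty\log(1+t^2/s^2)\,ds=\pi t$ for $t\ge0$.
\end{proof}

\section{Quoted results}\label{app:quoted}
\paragraph{Gaussian matrix series \cite[Theorem 1.5]{Tro}.} Let $B_\alpha$ be complex $d_1\times d_2$ matrices with $\|\sum B_\alpha B_\alpha^*\|\le v$ and $\|\sum B_\alpha^*B_\alpha\|\le v$. For independent real standard Gaussians $\xi_\alpha$ and $t\ge0$,
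\begin{equation}\label{eq:series}
\P\left(\Big\|\sum_\alpha\xi_\alpha B_\alpha\Big\|\ge t\right)\le(d_1+d_2)\,e^{-t^2/(2v)}\,.
\end{equation}

\paragraph{Matrix Chernoff bounds \cite[Theorem 1.1]{Tro}.} Let $X$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$, with $\mu_-I\preceq\E X\preceq\mu_+I$. For $t\ge e\mu_+$,
\begin{equation}\label{eq:chernoff}
\P(\|X\|\ge t)\le N\left(\frac{e\mu_+}{t}\right)^{t/R},\qquad\P\left(\lambda_{\min}(X)\le\frac{\mu_-}2\right)\le Ne^{-\mu_-/(8R)}\,.
\end{equation}

\paragraph{Warren's bound \cite{War,PR}.} A family of $s$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables realizes at most $(C\Delta s)^P$ sign vectors in $\{-,0,+\}^s$.

\end{document}
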